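# Federated Spectral Contrastive Learning without an Error Floor, and the Optimal Price of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for FedSC (Jing et al., 2024) bounds the squared gradient of the global spectral contrastive objective by $O(T^{-1/2})$ plus a floor caused by mini-batches, augmentations and privacy noise. We give a variant, FedSC-VR, with rate $O(T^{-2/3})$ and no floor, under weaker assumptions. It can also protect every message that a client sends. With $J$ clients, $n$ records per client, $d$ parameters, at most $d$ features and a concentrated privacy budget $\rho$, its error is $O\big((d/(Jn^2\rho))^{2/3}\big)$. Our main result is a matching lower bound for the objective with weight decay, valid for protocols with unlimited interaction and computation. Without weight decay, the exponent of $Jn^2\rho$ remains optimal. The lower bound also holds for ordinary smooth nonconvex losses, where the best bound known to us was $\Omega(d/(Jn^2\rho))$.

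## 1. Introduction

A contrastive loss compares samples with one another. When the samples belong to different clients, the global loss is therefore not an average of local losses, and federated averaging optimizes the wrong function. Jing et al. (2024) observed that, for the spectral contrastive (SC) objective, the coupling between clients passes through one $H\times H$ correlation matrix. Their method, FedSC, shares noisy copies of this matrix.

For a fixed number of local steps, their main theorem bounds the average squared gradient after $T$ rounds by

$$
O\big(T^{-1/2}+\gamma\big),\qquad \gamma=\frac1V+\frac{n/B-1}{n-1}+H^2\sigma^2. \tag{1}
$$

Here $B$ is the batch size, $V$ the number of views and $\sigma$ the noise scale. The floor $\gamma$ does not decrease with training, and under a fixed privacy budget it grows with $T$. The model updates are also unprotected.

Variance reduction is known to remove such floors in nonprivate compositional problems. The harder question is how much error privacy makes unavoidable. To our knowledge this was open even for ordinary nonconvex losses. Table 1 summarizes the situation. Throughout,

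$$N^2=Jn^2\rho .$$

**Table 1.** Orders of the expected squared gradient norm, for $d\le N^2$.

| Work | Objective | Protected | Upper bound | Lower bound |
|---|---|---|---|---|
| Jing et al. (2024) | SC | matrices only | $T^{-1/2}+\gamma$ | none |
| Tarzanagh et al. (2023) | compositional | nothing | $T^{-2/3}$ | not applicable |
| Lowy et al. (2023) | sum of losses | all messages | $(d/N^2)^{2/3}$ | $d/N^2$ |
| This paper | SC | all messages | $T^{-2/3}+((d+H)/N^2)^{2/3}$ | $(d/N^2)^{2/3}$, also for sums |

**Contribution.**

- We remove all three terms of the floor in (1), for every batch size, number of views, noise level and participation rate (Theorem 6.5).
- We obtain error $O(((d+H)/N^2)^{2/3})$ with the whole transcript private (Corollary 6.6).
- We prove a matching lower bound when $J\ge4$, $d\gtrsim\log N$ and $J\rho\le nd$ (Theorem 6.7). In this range it also closes the gap left by Lowy et al. (2023).

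The algorithm combines known tools. The lower bound is the main new result.

## 2. Related Works

**Contrastive and compositional optimization.** The SC objective is due to HaoChen et al. (2021). Yuan et al. (2022) use moving averages to reduce small-batch bias in contrastive learning, and Guo et al. (2023) study federated pairwise objectives. FedMSA (Tarzanagh et al., 2023) has a floor-free rate for federated compositional problems. It benefits from local steps when clients are similar, but contacts every client in each round and is not private.

**Private stationary points.** We use the recursive momentum of Cutkosky and Orabona (2019). Scaling privacy noise with the step length follows Arora et al. (2023); see also Tran and Cutkosky (2022). Those two papers obtain the exponent $2/3$ with a trusted curator, as do Xu et al. (2026) for minimax problems. Lowy et al. (2023), the closest work to our lower bound, obtain it without a trusted server. With a curator, Lowy et al. (2024) beat this exponent in low dimension, so there was reason to doubt its optimality in the federated model.

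**Lower bounds.** Hiding a long descent path is a standard device for oracle lower bounds (Vavasis, 1993; Arjevani et al., 2023). Such bounds do not constrain clients who know their own loss functions completely. Babichenko et al. (2019) prove communication bounds for discrete local search. Alistarh and Korhonen (2020) use set disjointness for global nonconvex minimization.

Our instance combines sparse random sets, as in Babai et al. (1986), with pointer chasing (Nisan and Wigderson, 1993; for unlimited interaction, Fischer et al., 2025). The use of communication arguments for privacy goes back to McGregor et al. (2010), and Joseph et al. (2020) apply pointer chasing to local privacy.

## 3. Preliminaries: The Spectral Contrastive Objective

Let $z(x;\theta)\in\mathbb R^H$ be an encoder with parameter $\theta\in\mathbb R^d$. A *view pair* $\omega=(x,x^+)$ of a record $\bar x$ consists of two independent draws from an augmentation kernel $\mathcal A(\cdot|\bar x)$. Write $z=z(x;\theta)$ and $z^+=z(x^+;\theta)$. With expectations over a uniform record and its view pair,

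$$
\mathcal L(\theta)=-\mathsf E[z^\top z^+]+\tfrac12\|R(\theta)\|_F^2,\qquad R(\theta)=\mathsf E[zz^\top].
$$

This form of the objective is from Jing et al. (2024). For symmetric $Y$, define

$$
\Phi(\theta;\omega)=zz^\top,\qquad g(\theta,Y;\omega)=\nabla_\theta\big(-z^\top z^++z^\top Yz\big),\qquad \bar g=\mathsf E g .
$$

The chain rule gives $\nabla\mathcal L(\theta)=\bar g(\theta,R(\theta))$.

## 4. Problem Formulation

Each of $J$ clients holds $n$ records, with no similarity assumption between clients. We place the initial parameter at the origin and seek a stationary point of

$$
\mathcal L_\lambda(\theta)=\mathcal L(\theta)+\tfrac\lambda2\|\theta\|^2,\qquad 0\le\lambda\le1 .
$$

The setting of FedSC is $\lambda=0$.

A *protocol* is a finite sequence of messages ending with an output $\hat\theta$. Each message is drawn from a distribution determined by the earlier messages and the speaker's own data. The server has no data and sees every message. Since empty messages are allowed, we may fix the order of speakers. Independent private randomness and memory are covered by taking conditional distributions. Secure aggregation is not part of the model.

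## 5. FedSC-VR: Sharing Private Increments

### 5.1 The Algorithm

Clients report increments of the correlation matrix and of the gradient. When the model moves little, increments have low sensitivity and need little noise. With $A_0,A_1,A_2$ as in Section 6.2, put

$$
\beta=1+A_0^2+2(1+A_0^2)(A_0A_1+A_0A_2+A_1^2),\qquad \operatorname{clip}(U)=U\min\{1,A_0^2/\|U\|_{\rm op}\}.
$$

**Algorithm 1 (FedSC-VR).** The parameters are $a\in(0,1]$, $\eta>0$, noise multipliers $\sigma_1,\sigma_2\ge0$ and integers $r,T_0$. Initialize $\theta_0,\theta_1,Y_0,Y_1,U_0,G_0$ to zero. For $t=1,\dots,2T_0$:

1. Set $s_t=\beta(a+\|\theta_t-\theta_{t-1}\|)$ and $s_t'=s_t+\beta\|Y_t-Y_{t-1}\|_{\rm op}$.
2. Run $r$ independent rounds. In each, the server sends $(\theta_t,Y_t,\theta_{t-1},Y_{t-1})$ to a uniform set of $S$ clients. Using $V$ fresh view pairs per record, each of these clients returns:
   - the mean of $\Phi(\theta_t;\omega)-(1-a)\Phi(\theta_{t-1};\omega)$ over all its records, plus independent $\mathcal N(0,\sigma_1^2s_t^2)$ entries;
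   - the mean of $g(\theta_t,Y_t;\omega)-(1-a)g(\theta_{t-1},Y_{t-1};\omega)$ over a uniform set of $B$ records, plus independent $\mathcal N(0,\sigma_2^2s_t'^2)$ entries.
3. Let $\Delta_t$ be the symmetrized average of the $rS$ matrices, and $\Delta_t'$ the average of the vectors. Set
$$U_t=(1-a)U_{t-1}+\Delta_t,\qquad G_t=(1-a)G_{t-1}+\Delta'_t,\qquad Y_{t+1}=\operatorname{clip}(U_t).$$
4. If $t\le T_0$, set $\theta_{t+1}=\theta_t$. Otherwise set $\theta_{t+1}=\theta_t-\eta(G_t+\lambda\theta_t)$.

Return $\hat\theta=\theta_t$ for a uniform $t\in\{T_0+1,\dots,2T_0\}$, or $\hat\theta=0$ if $T_0=0$.

### 5.2 Comparison with FedSC

As in FedSC, an active client makes one pass over its data for the matrix and exchanges $O(d+H^2)$ numbers per round. It takes no local optimization steps. The choice $\sigma_2=0$ corresponds to the accounting of Jing et al., who charge only for the matrices. Taking $\sigma_1$ to be a constant multiple of their $\sigma$ gives the same cost per release.

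## 6. Theoretical Analysis

We first account for privacy, then prove convergence, and finally show that the resulting trade-off is optimal.

### 6.1 Privacy Leakage

**Definition 6.1.** A protocol is *$\rho$-private* if its whole transcript is $\rho$-zero-concentrated differentially private (zCDP). That is, replacing one record changes the law of the transcript by at most $\alpha\rho$ in Rényi divergence of every order $\alpha>1$.

The privacy proofs of Jing et al. and of Lowy et al.'s SPIDER method establish bounds of this form. We use the following facts from Bun and Steinke (2016).

- Gaussian noise of standard deviation $\sigma$ on a statistic of $\ell_2$ sensitivity $W$ gives $W^2/(2\sigma^2)$-zCDP.
- Budgets add under adaptive composition.
- Under $\rho$-zCDP, replacing $m$ records changes the law by at most $m^2\rho$ in KL divergence.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

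**Proposition 6.2.** Under Assumptions 6.3 and 6.4 below, one round of participation costs a client at most $2/(n\sigma_1)^2$ for the matrix and $2/(B\sigma_2)^2$ for the vector.

*Proof.* By Lemma A.1, the averaged terms have Euclidean norms at most $s_t$ and $s'_t$. These scales are determined by earlier messages. For neighboring datasets, couple the batch indices and the views of unchanged records. The two means then change by at most $2s_t/n$ and $2s_t'/B$. Apply the Gaussian bound. A uniform bound on Rényi divergence is preserved by mixing over the coupling. ∎

### 6.2 Convergence of FedSC-VR

Write $Dz$ for the Jacobian in $\theta$.

**Assumption 6.3.** For all $x,\theta$, we have $\|z(x;\theta)\|\le A_0$ and $\|Dz(x;\theta)\|_{\rm op}\le A_1$.

**Assumption 6.4.** For all $x,\theta,\theta'$, we have $\|Dz(x;\theta)-Dz(x;\theta')\|_{\rm op}\le A_2\|\theta-\theta'\|$.

Jing et al. bound the first and second derivatives in Frobenius norm, which is stronger. Constants in our upper bounds depend only on $A_0,A_1,A_2$. Reading $0/0$ as $0$, define

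$$
\kappa_0=\frac{J/S-1}{J-1}+\frac1S\cdot\frac{n/B-1}{n-1}+\frac1{SBV},\qquad
\kappa=\kappa_0+\frac{H\sigma_1^2+d\sigma_2^2}{S}.
$$

**Theorem 6.5.** Let Assumptions 6.3 and 6.4 hold. For every $T\ge1$, Algorithm 1 with the parameters of Appendix A.1 uses at most $T$ rounds and satisfies

$$
\mathsf E\|\nabla\mathcal L_\lambda(\hat\theta)\|^2=O\!\left(\frac1T+\Big(\frac\kappa T\Big)^{2/3}\right).
$$

The same proof covers unequal client weights $q_j$ and sizes. Multiply client $j$'s $\Phi$ and $g$ by $Jq_j$, multiply $\beta$ by $\max_jJq_j$, and maximize $\kappa_0$ over the sizes. The constant then also depends on $\max_jJq_j$.

**Corollary 6.6.** Under the same assumptions, suppose $TS\ge J\log(JT)$. Take $B=n$ and $\sigma_1^2=\sigma_2^2=12TS/N^2$. Draw the participation schedule in advance, and return $0$ at once if some client appears more than $3TS/J$ times. The resulting protocol is $\rho$-private, and

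$$
\mathsf E\|\nabla\mathcal L_\lambda(\hat\theta)\|^2=O\!\left(\frac1T+\Big(\frac{\kappa_0}T\Big)^{2/3}+\Big(\frac{d+H}{N^2}\Big)^{2/3}\right).
$$

*Proof.* Each client spends at most $(3TS/J)\cdot4/(n\sigma_1)^2=\rho$. By a Chernoff bound, the schedule is rejected with probability at most $Je^{-TS/J}\le1/T$, and $\|\nabla\mathcal L_\lambda(0)\|=O(1)$. Finally, $\kappa/T=\kappa_0/T+12(d+H)/N^2$. ∎

#### 6.2.1 Improvement over FedSC

In the setting of (1), we have $\kappa=\frac{J/S-1}{J-1}+O(\gamma/S)$. Thus the floor $\gamma$ is replaced by at most $O((\gamma/(ST))^{2/3})$, and the noise enters through $H$ instead of $H^2$. Under a fixed total budget, the privacy term in Corollary 6.6 depends on neither $T$ nor $S$.

### 6.3 Optimality

**Theorem 6.7 (main theorem).** There are absolute constants $c,C>0$ such that the following hold whenever $J\ge4$ and $d\ge C\log(2+N)$.

**(a)** Suppose $J\rho\le nd$. There are a finite record space, an augmentation kernel, an encoder satisfying Assumptions 6.3 and 6.4 with $H=1$ and $A_0=A_1=A_2=2$, and a value $\lambda\in(0,1]$, such that every $\rho$-private protocol satisfies, on some dataset,

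$$
\mathsf E\|\nabla\mathcal L_\lambda(\hat\theta)\|^2\ge c\,\min\Big\{1,\frac d{N^2}\Big\}^{2/3}.
$$

**(b)** Suppose $J\rho\le nd$. The bound in (a) also holds for an ordinary empirical risk $F=\frac1{Jn}\sum_{\bar x}f_{\bar x}$, with $1$-Lipschitz, $1$-smooth losses and $F(0)-\inf F\le1$.

**(c)** Suppose $J\rho\le n$ and $N\ge2$. With $\lambda=0$ and the Frobenius-norm assumptions of Jing et al., statement (a) holds with right-hand side $c\,(N\log N)^{-4/3}$.

An encoder can be padded with zeros. Hence, under the hypotheses of (a) and for $H\le d$, the optimal error in the worst case over encoders, data and $\lambda\in[0,1]$ is

$$
\Theta\Big(\min\Big\{1,\frac{d}{Jn^2\rho}\Big\}^{2/3}\Big).
$$

Part (c) shows that the exponent of $N$ is also optimal for the original objective and assumptions of FedSC.

#### 6.3.1 Sketch of Proof

We hide a path of $K$ vertices, each chosen from $2^{\Omega(d)}$ candidates, in a smooth landscape. The gradient has norm $\Omega(1/K)$ everywhere except near the last vertex.

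Two groups of clients hold large sets whose intersection is the path. These sets create the walls of a valley and occupy all of those clients' records. They are too large to intersect within the privacy budget.

Two other groups hold pointers for alternate steps. A pointer creates a slope of only $1/K$, so it needs about $n/K$ records. By group privacy, these clients can reveal only about $N^2/K^2$ nats. A stopping-time argument shows that reaching the last vertex costs them $\Omega(d)$ nats at every earlier step, whatever the other clients say. Thus $Kd\lesssim N^2/K^2$, which gives $1/K\gtrsim(d/N^2)^{1/3}$. Appendix B contains the full proof.

## 7. Conclusion

Sharing increments removes the error floor of FedSC, and the remaining cost of privacy is optimal in the sense of Theorem 6.7. Our lower bound concerns zCDP with a server that sees all messages. It does not cover general $(\epsilon,\delta)$-DP, secure aggregation or a trusted curator. The sharp dependence on $d$ remains open when $\lambda=0$ or when Frobenius-norm bounds are imposed. We report no experiments.

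## Appendix A. Proof of Theorem 6.5

### A.1 Additional Notations

In this appendix, $c$ and $C$ depend only on $A_0,A_1,A_2$. Set

$$r=\lceil\kappa\rceil,\qquad\bar\kappa=\kappa/r\le1,\qquad T_0=\lfloor T/(2r)\rfloor .$$

If $T_0=0$, then $T<2(1+\kappa)$, and the theorem follows from $\|\nabla\mathcal L_\lambda(0)\|\le C$. Otherwise, for a small enough $c$, take

$$
a=\min\{1,(\bar\kappa T_0^2)^{-1/3}\},\qquad \eta=c\,(1+\bar\kappa/a)^{-1/2}.
$$

Write $E_t=U_t-R(\theta_t)$, $e_t=G_t-\bar g(\theta_t,Y_t)$ and $h_t=G_t+\lambda\theta_t$. The symbol $\sum'$ denotes a sum over $T_0<t\le2T_0$.

### A.2 Lemmas

**Lemma A.1.** For $\|Y\|_{\rm op}\le A_0^2$, the functions $\Phi$ (in Frobenius norm) and $g$ are bounded by $\beta$ and are $\beta$-Lipschitz in $\theta$. Also, $g$ is $\beta$-Lipschitz in $Y$ for the operator norm, and $\mathcal L_\lambda$ is $3\beta^2$-smooth.

*Proof.* The function $\Phi$ has bound $A_0^2$ and Lipschitz constant $2A_0A_1$. Next,

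$$g=-Dz^\top z^+-(Dz^+)^\top z+2Dz^\top Yz,$$

so $\|g\|\le2(1+A_0^2)A_0A_1$. Changing one factor at a time gives the Lipschitz constants $2(1+A_0^2)(A_0A_2+A_1^2)$ in $\theta$ and $2A_0A_1$ in $Y$. Hence $\bar g(\theta,R(\theta))+\lambda\theta$ has Lipschitz constant at most $\beta+\beta^2+1$. ∎

The next lemma uses the smooth-norm technique of Juditsky and Nemirovski (2008).

**Lemma A.2.** Let $M_0=0$ and $M_t=(1-a)M_{t-1}+b_tW_t$. Here the scalar $b_t$ is predictable and $W_t$ is the symmetric part of a fresh standard Gaussian $H\times H$ matrix. Then

$$\mathsf E\|M_t\|_{\rm op}^2\le48H\sum_{i\le t}(1-a)^{2(t-i)}\mathsf Eb_i^2 .$$

*Proof.* Take a $1/4$-net $\mathcal X$ of the unit sphere with $|\mathcal X|\le9^H$. Put $q=4H$ and $\Psi(M)=\|(x^\top Mx)_{x\in\mathcal X}\|_q^2$. For symmetric $M$ we have $\|M\|_{\rm op}^2\le4\Psi(M)$.

Away from zero, the Hessian of $\|y\|_q^2$ is at most $2(q-1)\|y\|_q^{2-q}\operatorname{diag}(|y_x|^{q-2})$. By Hölder's inequality, this diagonal matrix has trace at most $2(q-1)|\mathcal X|^{2/q}\le24H$. Each $x^\top W_tx$ is standard Gaussian. Differentiating $\mathsf E\Psi(M+\sqrt u\,W_t)$ in $u$ therefore gives

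$$\mathsf E\Psi(M+bW_t)\le\Psi(M)+12Hb^2 .$$

Apply this conditionally at each step, using that $\Psi$ is homogeneous of degree two. ∎

### A.3 Bounding the Tracking Errors

Consider terms of Euclidean norm at most $s$. By the law of total variance over clients, records and views, their average in one round has variance at most $\kappa_0s^2$. Averaging $r$ rounds divides this by $r$.

Given the past, both $E_t-(1-a)E_{t-1}$ and $e_t-(1-a)e_{t-1}$ are a centered sampling error plus Gaussian noise. Use Lemma A.2 for the Gaussian part of $E_t$, and orthogonality of martingale increments for the other parts. This gives

$$
\mathsf E\|E_t\|_{\rm op}^2+\mathsf E\|e_t\|^2\le C(1-a)^{2t}+C\bar\kappa\sum_{i\le t}(1-a)^{2(t-i)}\mathsf Es_i'^2. \tag{2}
$$

Radial clipping is $2$-Lipschitz in any norm, and $\|\operatorname{clip}((1-a)U)-\operatorname{clip}(U)\|_{\rm op}\le aA_0^2$. Hence

$$\|Y_{t+1}-Y_t\|_{\rm op}\le aA_0^2+2\|\Delta_t\|_{\rm op}.$$

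Since $H\sigma_1^2/(rS)\le1$, one step of Lemma A.2 gives $\mathsf E\|\Delta_t\|_{\rm op}^2\le C\,\mathsf Es_t^2$. Consequently

$$
\sum_{t\le2T_0}\mathsf Es_t'^2\le C\sum_{t\le2T_0}\mathsf Es_t^2\le CT_0a^2+C\eta^2{\sum}'\mathsf E\|h_t\|^2. \tag{3}
$$

Clipping fixes $R(\theta_{t-1})$, so Lemma A.1 yields

$$
\|h_t-\nabla\mathcal L_\lambda(\theta_t)\|\le\|e_t\|+2\beta\|E_{t-1}\|_{\rm op}+\beta^2\|\theta_t-\theta_{t-1}\|.
$$

Square this inequality, sum, and apply (2) and (3):

$$
{\sum}'\mathsf E\|h_t-\nabla\mathcal L_\lambda(\theta_t)\|^2\le CT_0\big((1-a)^{2T_0}+\bar\kappa a\big)+C(1+\bar\kappa/a)\eta^2{\sum}'\mathsf E\|h_t\|^2. \tag{4}
$$

### A.4 Combining the Results

For $t>T_0$ and $\eta\le1/(6\beta^2)$, smoothness gives

$$
\mathcal L_\lambda(\theta_{t+1})\le\mathcal L_\lambda(\theta_t)-\frac\eta2\|\nabla\mathcal L_\lambda(\theta_t)\|^2+\frac\eta2\|h_t-\nabla\mathcal L_\lambda(\theta_t)\|^2-\frac\eta4\|h_t\|^2 .
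$$

Sum over $t$, using $\theta_{T_0+1}=0$ and $\mathcal L_\lambda(0)-\inf\mathcal L_\lambda\le C$. By the choice of $\eta$, the last term absorbs the last term of (4). Therefore

$$
\mathsf E\|\nabla\mathcal L_\lambda(\hat\theta)\|^2\le C\Big(\frac{\sqrt{1+\bar\kappa/a}}{T_0}+(1-a)^{2T_0}+\bar\kappa a\Big).
$$

If $a=1$, then $\bar\kappa\le T_0^{-2}$ and this is $O(1/T_0)$. Otherwise $(1-a)^{2T_0}\le(aT_0)^{-2}$, and substituting $a$ gives $O(1/T_0+(\bar\kappa/T_0)^{2/3})$. Finally, $1/T_0\le4(1+\kappa)/T$, $\bar\kappa/T_0\le4\kappa/T$ and $\kappa\le T$. ∎

## Appendix B. Proof of Theorem 6.7

### B.1 Additional Notations

Auxiliary symbols are redefined in this appendix, and all constants are absolute. Fix a large constant $K_0$ and then a large constant $C_0$. Let $p$ be an integer with

$$p\ge C_0\log(2+N),\qquad J\rho\le3np. \tag{5}$$

Set

$$
M=2^p,\qquad s=\lceil M^{1/4}\rceil,\qquad K=\big\lceil K_0\max\{1,N^2/p\}^{1/3}\big\rceil,\qquad m=\lceil n/K\rceil .
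$$

Let $v_0=1$, and draw $v_1,\dots,v_K$ independently and uniformly from $[M]$. To *plant* an entry in a list means to write it at an independent uniform position. For each $k\in[K]$, independently generate:

- a list $E_k$ of $s$ independent uniform pairs in $[M]^2$, and plant $(v_{k-1},v_k)$;
- two lists $S_k^3,S_k^4$ of $s$ independent uniform elements of $[M]$, and plant $v_k$ in each.

Put $S_0^3=S_0^4=\{1\}$. Call the input *regular* if, for every $k$, we have $S_k^3\cap S_k^4=\{v_k\}$ and no two entries of $E_k$ share a first or a second coordinate. A union bound gives

$$\Pr(\text{not regular})\le2Ks^2/M\le1/4. \tag{6}$$

Form four groups of $\lfloor J/4\rfloor$ clients. Each is a fraction $q\ge1/7$ of all clients. Group 1 receives the lists $E_k$ with $k$ odd, and group 2 those with $k$ even. Group $i\in\{3,4\}$ receives all the lists $S_k^i$.

Each client's dataset will be a function of its group's input. In groups 1 and 2, all but $m$ of a client's records will equal a fixed *blank* record. Clients outside the groups hold only blanks.

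### B.2 Bounding the Information

Let $Z_l$ be the $l$-th message, $\Pi_l$ the first $l$ messages, and $\Pi=\Pi_{\bar l}$ the full transcript. Logarithms are natural.

**Lemma B.1.** For a $\rho$-private protocol, the transcript laws on any two datasets have KL divergence at most $N^2$. Moreover, define

$$
c_k=\sum_{l}I(v_k;Z_l\mid\Pi_{l-1},v_{<k}),
$$

where $l$ ranges over the turns of the group holding $E_k$. Then $\sum_kc_k\le Jm^2\rho$.

*Proof.* Expand the KL divergence by the chain rule and collect terms by speaker. The terms of client $j$ sum to the divergence obtained by changing only client $j$'s data. If $m_j$ of its records change, this is at most $m_j^2\rho$. The first claim follows.

At a turn of group 1 or 2, $I(v_1,\dots,v_K;Z_l\mid\Pi_{l-1})$ is at most the expected KL divergence between the speaker's message distribution and the one it would use on blank data. By the preceding argument, these divergences sum to at most $Jm^2\rho$. Now apply the chain rule in $k$. ∎

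**Lemma B.2.** Let $X$ be a collection of lists of length $s$, whose entries are independent and identically distributed within each list. Let $u$ consist of one entry from each list, at uniform positions independent of each other and of $(X,\Pi)$. Then $I(u;\Pi)\le I(X;\Pi)/s$.

*Proof.* Conditioning on the positions can only increase $I(u;\Pi)$. Given the positions, their $s$ simultaneous cyclic shifts split $X$ into $s$ independent tuples. The mutual informations of these tuples with $\Pi$ sum to at most $I(X;\Pi)$. Averaged over the positions, the $s$ terms are equal. ∎

**Lemma B.3 (no step can be skipped).** Suppose a function $\hat v$ of the transcript of a $\rho$-private protocol equals $v_K$ with probability at least $1/4$. Then $c_k\ge p/200$ for every $k<K$.

*Proof.* Fix $k<K$ and condition throughout on $v_{<k}$. Write $v=v_k$, $w=(v_{k+1},\dots,v_K)$ and $u=(v,w)$. Let $A$ be the group holding $E_k$. Put

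$$\varepsilon=1/200,\qquad L=M^{1/16},\qquad\delta=\sqrt{2N^2/s}.$$

There are finitely many inputs, and their transcript laws are mutually absolutely continuous by Lemma B.1. Thus the densities and ratios below are well defined almost surely.

*Step 1: comparison laws.* Multiply the conditional densities of the messages sent by group $i$ up to turn $l$. Let $\pi_l^i(u)$ be the average of this product over the group's input given $u$. Let $\pi_l^i(v)$ be its further average over $w$, and $\pi_l^i$ its average over all of $u$.

Omitting factors that do not depend on the inputs, define three laws of $(u,\Pi_l)$:

$$
P:\ \prod_i\pi_l^i(u),\qquad Q:\ \pi_l^A(v)\prod_{i\ne A}\pi_l^i,\qquad Q_0:\ \prod_i\pi_l^i .
$$

The true law is $P$. Under $Q_0$, each group generates its input from its own independent copy of $u$. The law $Q$ is the same, except that group $A$ uses the true $v$. Define

$$
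a_l=\frac{\pi_l^A(v)}{\pi_l^A},\qquad b_l^A=\frac{\pi_l^A(u)}{\pi_l^A(v)},\qquad b_l^i=\frac{\pi_l^i(u)}{\pi_l^i}\quad(i\ne A).
$$

On $\mathcal F_l=\sigma(u,\Pi_l)$, we have $dQ/dQ_0=a_l$ and $dP/dQ=\prod_ib_l^i$. Each ratio starts at $1$ and changes only when its own group speaks.

*Step 2: the ratios $b^i$ stay near one.* For $i\ne A$, the process $b_l^i$ is the density, with respect to $Q_0$, of the law in which only group $i$ uses the true $u$. The KL divergence of that law from $Q_0$ is its mutual information $I(u;\Pi)$.

The lists of group $i$ that involve $u$ have planted entries made of disjoint coordinates of $u$. They therefore satisfy the hypothesis of Lemma B.2. Any coordinate of $u$ not planted in them is independent of everything else. Lemmas B.1 and B.2 bound the divergence by $N^2/s$.

Likewise, $b_l^A$ is the density, with respect to $Q$, of the law in which only $A$ uses $u$. Its divergence is $I(w;\Pi\mid v)\le N^2/s$, by the same argument for the lists $E_{k+2},E_{k+4},\dots$. Pinsker's inequality and Doob's inequality now give

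$$
Q_0\big(\max_l|b_l^i-1|>\varepsilon\big)\le\delta/\varepsilon\quad(i\ne A),\qquad Q\big(\max_l|b_l^A-1|>\varepsilon\big)\le\delta/\varepsilon .
$$

*Step 3: stopping.* Let $\tau$ be the first turn with $a_l>L$, or $\infty$ if there is none, and put $\bar\tau=\min\{\tau,\bar l\}$. For $i\ne A$, let $\tau_i$ be the first turn with $|b_l^i-1|>\varepsilon$.

Group $i$ speaks at turn $\tau_i$. On $\{\tau_i\le\bar\tau\}$ we therefore have $a_{\tau_i}=a_{\tau_i-1}\le L$. Changing measure at $\tau_i$ gives $Q(\tau_i\le\bar\tau)\le L\delta/\varepsilon$.

Thus $\prod_ib^i_{\bar\tau}\ge1-4\varepsilon$ outside an event of $Q$-probability $4L\delta/\varepsilon$. Since total variation equals $\mathsf E_Q(1-dP/dQ)_+$,

$$
\operatorname{TV}\big(P|_{\mathcal F_{\bar\tau}},Q|_{\mathcal F_{\bar\tau}}\big)\le4\varepsilon+4L\delta/\varepsilon. \tag{7}
$$

*Step 4: stopping costs information.* With products over the turns $j\le l$ of group $A$, define

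$$
\Lambda_l=\prod\frac{P(Z_j|v,\Pi_{j-1})}{P(Z_j|\Pi_{j-1})},\qquad
Y_l=\prod\frac{P(Z_j|\Pi_{j-1})}{Q(Z_j|\Pi_{j-1})},\qquad
Y_l'=\prod\frac{Q(Z_j|v,\Pi_{j-1})}{P(Z_j|v,\Pi_{j-1})}.
$$

Since $a_l=\prod Q(Z_j|v,\Pi_{j-1})/Q(Z_j|\Pi_{j-1})$, we have $\Lambda_l=a_l/(Y_lY_l')$.

The process $Y$ is a $Q$-martingale for the filtration of $\Pi_l$, and $Y'$ is a $P$-martingale for that of $(v,\Pi_l)$. Both are nonnegative with mean one. So each ever exceeds $1/\varepsilon$ with probability at most $\varepsilon$ under its own law.

Under $Q$, the vertex $v_K$ is independent of the transcript. Hence the event

$$\{\tau=\infty,\ \hat v=v_K\}\cup\{\tau<\infty,\ Y_\tau>1/\varepsilon\}\in\mathcal F_{\bar\tau}$$

has $Q$-probability at most $1/M+\varepsilon$. Transfer this bound to $P$ by (7), and also exclude $\{\max_lY_l'>1/\varepsilon\}$. In the remaining cases, $\hat v=v_K$ implies $\tau<\infty$ and $\Lambda_\tau>L\varepsilon^2$. Therefore $\mathcal E=\{\max_l\Lambda_l>L\varepsilon^2\}$ satisfies

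$$
P(\mathcal E)\ge P(\hat v=v_K)-\frac1M-6\varepsilon-\frac{4L\delta}\varepsilon\ge P(\hat v=v_K)-\frac1{20}.
$$

The last inequality uses $L\delta\le\sqrt2NM^{-1/16}$ and (5).

Let $P'$ be the law of $(v,\Pi)$ in which $v$ is uniform, the messages of $A$ follow $P(\cdot|\Pi_{l-1})$, and all other messages follow $P(\cdot|v,\Pi_{l-1})$. Then $\Lambda$ is the density process of $P$ with respect to $P'$, so $P'(\mathcal E)\le1/(L\varepsilon^2)$. Data processing gives

$$\mathrm{KL}(P\|P')\ge P(\mathcal E)\log(L\varepsilon^2)-\log2 .$$

The average of the left side over $v_{<k}$ is exactly $c_k$. Thus $c_k\ge\frac15\log(L\varepsilon^2)-\log2\ge p/200$ when $C_0$ is large. ∎

**Corollary B.4.** For a $\rho$-private protocol, every function of the transcript equals $v_K$ with probability less than $1/4$.

*Proof.* Otherwise Lemmas B.1 and B.3 give

$$(K-1)p/200\le Jm^2\rho\le2N^2/K^2+2J\rho .$$

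The definition of $K$ gives $N^2/K^2\le Kp/K_0^3$. By (5), $(J\rho)^3\le9N^2p^2$, so $J\rho\le3Kp/K_0$. These bounds are contradictory for large $K_0$. ∎

### B.3 Constructing the Losses

Call a smooth function *tame* if its value, gradient norm and Hessian operator norm are bounded by an absolute constant. Sums and products of boundedly many tame functions are tame. So is any sum of uniformly tame functions whose supports have disjoint interiors.

The variables are $\theta=(t,\xi,y_1,y_2)\in\mathbb R\times\mathbb R^{2p}\times\mathbb R^2$.

**Centers and bumps.** A maximal $4$-separated subset of the ball of radius $8$ in $\mathbb R^p$ has at least $2^p$ points, by volume. Choose $M$ such points, the first being $0$. Let $e_k(v)\in\mathbb R^p\times\mathbb R^p$ be the $v$-th point, placed in the first block for even $k$ and in the second for odd $k$. Put $P_k(v)=6e_k(v)$. For fixed $k$, these centers are $24$-separated.

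Fix a smooth $\chi$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $\chi'<0$ on $(0,1)$. For $\varrho\ge1$, the bump $\phi_\varrho(\xi)=\chi(\|\xi\|-\varrho)$ is tame.

**Stages.** Stage $k\in[K]$ is the interval $t\in[K+k-1,K+k]$, divided into five equal phases. Choose tame functions of $t$, with values in $[0,1]$, that behave as follows during this stage.

| Phase | $\alpha_{k-1}$ | $\beta_k$ | $\alpha_k$ | $\vartheta_k$ | $\omega_k^+$ | $\omega_k^-$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 0 | 0 | 0 | $0\to1$ | 0 |
| 2 | $1\to0$ | $0\to1$ | 0 | 0 | 1 | 0 |
| 3 | 0 | 1 | 0 | $0\to1$ | $1\to0$ | $0\to1$ |
| 4 | 0 | $1\to0$ | $0\to1$ | 1 | 0 | 1 |
| 5 | 0 | 0 | 1 | 1 | 0 | $1\to0$ |

Set $\alpha_0=1$ for $t\le K$ and $\alpha_K=1$ for $t\ge2K$. Elsewhere the functions $\alpha_k,\beta_k,\omega_k^\pm$ vanish, and $\vartheta_k$ is extended by constants. Using a sine and a cosine in phases 2 and 4, arrange that $\sum_k\alpha_k^2+\sum_k\beta_k^2=1$. Define

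$$C_k(t;u,v)=(6-5\vartheta_k(t))\,e_{k-1}(u)+(1+5\vartheta_k(t))\,e_k(v).$$

For fixed $k$ and $t$, these points are $4$-separated as $(u,v)$ varies. Their speeds are at most an absolute constant $C_1$.

**Walls.** Choose a tame $D(t)\in[1,25]$ with $D'\ge0$, with $D'=4/K$ on $[-K,2K]$, and with $D'=0$ for $|t|\ge3K$. Put $D_3=D$ and $D_4=1$. For $i=3,4$, treating the lists as sets, define the tame functions

$$
a_1^i=D_i\sum_{k=0}^K\alpha_k\sum_{v\in S_k^i}\phi_{10}(\xi-P_k(v)),\qquad
a_2^i=D_i\sum_{k=1}^K\beta_k\sum_{u\in S_{k-1}^i,\,v\in S_k^i}\phi_1(\xi-C_k(t;u,v)).
$$

On a regular input, disjointness of supports gives $a_1^3a_1^4+a_2^3a_2^4=DW$, where

$$
W=\sum_k\alpha_k^2\,\phi_{10}(\xi-P_k(v_k))^2+\sum_k\beta_k^2\,\phi_1(\xi-C_k(t;v_{k-1},v_k))^2\in[0,1].
$$

In each stage, $W$ describes a large well that shrinks, moves to the next vertex, and grows again.

The variables $y_1,y_2$ let a sum of losses simulate these products. Choose a tame $\zeta$ with $\zeta(y)=y$ on $[-30,30]$, with $0\le\zeta'\le1$, and with $\zeta'=0$ for $|y|\ge31$. Set

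$$F_i=\sum_{r=1}^2\Big(\tfrac12(a_r^i)^2-\zeta(y_r)a_r^i\Big),\qquad i=3,4 .$$

**Pointers.** For $i=1,2$, set

$$
F_i=\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\ \sum_{(u,v)\in E_k}\Big(\omega_k^+\phi_{11}(\xi-P_{k-1}(u))+\omega_k^-\phi_{11}(\xi-P_k(v))\Big)\frac{\|\xi-C_k(t;u,v)\|^2}2 .
$$

Omit stage $k$ if two entries of $E_k$ share a first or a second coordinate. Then $F_i$ is tame on every input.

**Public terms.** Choose a tame even $\psi$, nondecreasing on $[0,\infty)$, with $\psi(y)=y^2/2$ on $[0,31]$, with $\psi'\ge1/K$ on $[31,K]$, and with $\psi'=0$ beyond $2K$.

Fix a smooth nondecreasing $\gamma$ with $\gamma(x)=x$ on $[0,2]$ and $\gamma'=0$ beyond $3$. For a small constant $\nu>0$, put

$$
\Gamma=\chi(2t/K-1)\,\gamma\big(\sqrt{1+\|\xi\|^2}/K\big),\qquad F_0=\nu\Gamma+\psi(y_1)+\psi(y_2).
$$

The function $\mathcal R=\nu\Gamma+\frac\nu K(F_1+F_2)$ has gradient $O(\nu/K)$. Fix $\nu$ so that

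$$(1+C_1)\|\nabla\mathcal R\|\le1/(20K). \tag{8}$$

**Records.** We identify a record with its loss function. Dummy labels can be added if records must be distinct.

- The blank record is $F_0$.
- A client in group $i\in\{3,4\}$ holds $n$ copies of $F_0+F_i/q$.
- A client in group $i\in\{1,2\}$ holds $m$ copies of $F_0+\frac{\nu n}{qmK}F_i$, and blanks otherwise.

The record space is finite and every record is tame. Define the average loss and its regularized version by

$$
h_0=F_0+F_3+F_4+\frac\nu K(F_1+F_2),\qquad h=h_0+\frac{\|\theta\|^2}{2K^2}.
$$

**Lemma B.5.** There is an absolute $c>0$ such that, on a regular input, $\|\nabla h(\theta)\|\le c/K$ implies $\|\xi-P_K(v_K)\|<11$. In particular, $P_K(v_K)$ is the unique center $P_K(v)$ nearest to $\xi$.

*Proof.* We first eliminate $y$. Let $\bar a_r=a_r^3+a_r^4\in[0,26]$. Then

$$\partial_{y_r}h=\psi'(y_r)+y_r/K^2-\zeta'(y_r)\bar a_r .$$

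This has absolute value at least $4$ for $30\le|y_r|\le31$, and at least $1/K$ for $|y_r|\ge31$. So if $c<1$, then $|y_r|<30$ and $|y_r-\bar a_r|\le c/K+30/K^2$. In this region, completing the square gives

$$
h=\tilde h(t,\xi)+\frac12\sum_r(y_r-\bar a_r)^2+\frac{\|y\|^2}{2K^2},\qquad
\tilde h=\frac{t^2+\|\xi\|^2}{2K^2}-DW+\mathcal R .
$$

Hence $\|\nabla\tilde h\|=O(c/K+1/K^2)$. Taking $c$ small and $K_0$ large, it suffices to prove $\|\nabla\tilde h\|=\Omega(1/K)$ unless $t\ge2K$ and $W>0$. That exceptional region lies in $\{\|\xi-P_K(v_K)\|<11\}$.

Note that $W>0$ implies $\|\xi\|\le60$. Endpoints of phases are covered by continuity.

*Case 1: $t\le K/2$.* Here $W=\phi_{10}(\xi)^2$, the pointers vanish, and $\partial_t\Gamma=0$. If $\|\xi\|\le10$, then $\partial_t\tilde h=t/K^2-D'\le-1/K$.

Suppose $\|\xi\|>10$. Every term of $\tilde h$ is nondecreasing in $\|\xi\|$. The radial derivative is at least $\nu/(2K)$ when $\|\xi\|\le K$, because of $\Gamma$. It is at least $1/K$ when $\|\xi\|\ge K$, because of the quadratic term.

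*Case 2: $t\ge K/2$ and $W=0$.* Since $W\ge0$ everywhere, $\nabla W=0$ here. By (8), $\partial_t\tilde h\ge1/(2K)-1/(20K)$.

*Case 3: $K/2\le t\le2K$ and $W>0$, outside phases 2 and 4.* Here $W=\phi_\varrho(\xi-C(t))^2$ for a single center $C(t)$ and $\varrho\in\{1,10\}$.

If $1/16\le W\le3/4$, then $\|\nabla_\xi W\|$ is bounded below by an absolute constant. Since $D\ge1$ and the other terms have gradient $O(1/K)$, we are done.

Otherwise differentiate along $(1,C'(t))$, a direction in which $W$ has zero derivative. By (8), for large $K_0$ the result is within $1/(10K)$ of $t/K^2-4W/K$. The latter is at least $1/(4K)$ if $W<1/16$, and at most $-1/K$ if $W>3/4$.

*Case 4: phase 2 or 4 of stage $k$, with $W>0$.* Let $P=P_{k-1}(v_{k-1})$ in phase 2 and $P=P_k(v_k)$ in phase 4. The point $C=C_k(t;v_{k-1},v_k)$ is constant during the phase, and $\|C-P\|\le8$. We have

$$W=(1-\beta_k^2)\,\phi_{10}(\xi-P)^2+\beta_k^2\,\phi_1(\xi-C)^2,$$

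so $\|\xi-P\|<11$. On this ball, regularity gives $\mathcal R=\nu\|\xi-C\|^2/(2K)$.

If $\|\xi-C\|\le1$, then $W=1$ and $\nabla W=0$. Thus $\partial_t\tilde h=t/K^2-4/K\le-2/K$.

Suppose $\|\xi-C\|>1$. We claim $\langle\nabla_\xi W,\xi-C\rangle\le0$. For the small bump this is radial monotonicity. The large bump has nonzero gradient only where $\|\xi-P\|\ge10$, and there $\langle\xi-P,\xi-C\rangle>0$. This proves the claim. The derivative of $\tilde h$ in the unit direction of $\xi-C$ is therefore at least $\nu/K-60/K^2\ge\nu/(2K)$. ∎

### B.4 Combining the Results

Decode an output by taking the center $P_K(v)$ nearest to its $\xi$-component. By (6) and Corollary B.4, with probability at least $1/2$ the input is regular and the decoder fails. Lemma B.5 then shows that, on some dataset,

$$
\mathsf E\|\nabla h(\hat\theta)\|^2\ge\frac{c^2}{2K^2}=\Omega\big(\min\{1,p/N^2\}^{2/3}\big). \tag{9}
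$$

**Part (a).** Take $p=\lfloor(d-3)/2\rfloor$, which satisfies (5). Any unused coordinate enters only through the weight decay. Multiply all records by a small absolute constant $c_*$, so that each record $f$ has $|f|\le1/4$, and set $\lambda=c_*/K^2$.

Give the record $f$ two equally likely views, $(f,+)$ and $(f,-)$, and define

$$
z((f,\pm);\theta)=\sqrt{\tfrac12-f(\theta)}\pm\sqrt{\tfrac12+f(\theta)}. \tag{10}
$$

For small $c_*$, this encoder satisfies Assumptions 6.3 and 6.4 with all constants equal to $2$. For each record, $\mathsf Ez^2=1$ and $\mathsf E[zz^+]=\frac12-f$. Thus $\mathcal L$ is exactly the average of the records, and $\mathcal L_\lambda=c_*h$. Now apply (9).

**Part (b).** Take the same $p$. Let $C_2$ exceed the Lipschitz constants of the unscaled records by at least one. Add to every record the radial function that vanishes at $0$ and has radial derivative $\min\{\|\theta\|/K^2,C_2\}$.

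The new average equals $h$ on $\{\|\theta\|\le C_2K^2\}$ and has gradient norm at least one outside this ball. So (9) still holds. The Lipschitz constants, smoothness constants and initial gap are all $O(1)$, and a constant rescaling completes the proof.

**Part (c).** Without weight decay the objective is bounded, so it has approximate stationary points arbitrarily far from the origin. We make every one of them reveal $v_K$.

Take $p=\lceil C_0\log(2+N)\rceil$, which satisfies (5). Put $d_0=2p+3$, use $2d_0$ coordinates and ignore the rest. Let $\ell=C_3K$ for a large constant $C_3$.

Choose a smooth even $8\ell$-periodic function $g_0$ with $g_0(0)=0$ such that

$$
g_0'(x)=x/K^2\ \text{ on }[-\ell,\ell],\qquad g_0'(x+4\ell)=-g_0'(x),\qquad |g_0''|\le K^{-2},
$$

and $|g_0'|\ge\ell/K^2$ at distance at least $\ell$ from $4\ell\mathbb Z$. Put $G(\theta)=\sum_jg_0(\theta_j)$.

Within distance $\ell$ of a lattice point $b\in(4\ell\mathbb Z)^{2d_0}$, the function $G$ is a constant plus $\sum_j\pm(\theta_j-b_j)^2/(2K^2)$. Choose a set $I_b$ of $d_0$ coordinates with a common sign $\epsilon_b$. Replace each unscaled record $f$ by

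$$
\hat f(\theta)=G(\theta)+\sum_b\epsilon_b\,\chi\big(2\|\theta-b\|/\ell-1\big)\,f\big((\theta-b)_{I_b}\big).
$$

This map is affine, so the new average is $\hat h_0$. Let $b$ be a lattice point nearest to $\theta$. There are three cases.

- If $\|\theta-b\|\ge\ell$, then $\|\nabla\hat h_0\|=\|\nabla G\|\ge\ell/K^2\ge1/K$.
- Suppose $\ell/2\le\|\theta-b\|<\ell$. Split $\theta-b$ into five blocks: the blocks $t,\xi,y_1,y_2$ inside $I_b$, and the complement of $I_b$. Some block has norm at least $\ell/5\ge3K$. By construction, the partial gradient of $h_0$ in any of its four blocks vanishes once that block has norm at least $3K$. Also, $h_0$ does not depend on the fifth block. The gradient of $\hat h_0$ in the large block therefore has norm at least $\ell/(5K^2)-O(1/\ell)\ge1/K$, for large $C_3$.
- If $\|\theta-b\|<\ell/2$, the gradient of $\hat h_0$ in the coordinates $I_b$ is $\epsilon_b\nabla h((\theta-b)_{I_b})$.

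By Lemma B.5, on a regular input every point with $\|\nabla\hat h_0\|\le c/K$ reveals $v_K$ through a decoder that does not depend on the data. Hence (9) holds for $\hat h_0$.

Each $\hat f$ has value $O(d_0)$, gradient norm $O(\sqrt{d_0})$ and Hessian Frobenius norm $O(\sqrt{d_0})$. Multiply the records by $c_*/d_0$, for a small absolute $c_*$, and apply (10). The resulting encoder satisfies the Frobenius-norm assumptions with constants $2$, and on some dataset

$$
\mathsf E\|\nabla\mathcal L(\hat\theta)\|^2=\Omega\big((pK)^{-2}\big)=\Omega\big((N\log N)^{-4/3}\big).\qquad\blacksquare
$$
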